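# THE QUADRATIC VARIATION OF MULTIVARIATE EMPIRICAL PROCESSES OVER PARTITIONS INTO RECTANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_n$ be the supremum, over all partitions of the unit cube into rectangles, of the sum of the squared increments of the empirical process. The observations are i.i.d. with uniform marginals, and the dimension $d\ge2$ is fixed. For the uniform distribution it is shown that $V_n-2\log\log n-(6d-3)\log\log\log n$ converges in probability to an explicit constant. The leading constant, in probability, remains 2 for every absolutely continuous distribution, but a singular one can raise it to at least $2d$. Its largest possible value is exactly 4 in the plane and $O(d\log d)$ in general. The basic tool is an exponential bound for the number of disjoint rectangles on which a rare event can occur.

*AMS subject classifications:* Primary 60F05, 60G17; Secondary 62G30.

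*Key words and phrases:* quadratic variation, data-dependent partitions, exponential inequalities, graph containers.

## 1. INTRODUCTION AND BASIC INEQUALITY

Consider independent random vectors $X_1,X_2,\ldots$ in $I^d=(0,1]^d$ whose common d.f. $F$ has Uniform (0,1) marginals. *The dimension $d\ge2$ is fixed.* A *rectangle* is a set $(x_1,y_1]\times\dots\times(x_d,y_d]\subset I^d$. A *packing* is a finite family of disjoint non-empty rectangles, and a *partition* is a packing that covers $I^d$. We write $|B|$ for Lebesgue measure, $\hat F_n$ for the empirical measure and
$$U_n\{B\}=n^{1/2}(\hat F_n\{B\}-F\{B\}).$$
The constants $c,C\in(0,\infty)$ are generic and depend on $d$ only. Throughout,
$$L=\log n,\qquad \ell=\log\log n,\qquad T=\lfloor\log_2n\rfloor,\qquad G=\lceil\ell^2\rceil .$$
Note that $2^{cG}$ eventually exceeds every power of $L$.

Ruymgaart & Wellner (1984) examine two functionals of the weighted process $U_n\{R\}^2/F\{R\}$. Its supremum over the rectangles of mass at least $\varepsilon L/n$ is almost surely $O(L)$. For uniform $F$, its integral over all rectangles is bounded in probability. We ask how large this process can be on most of the cube at once. Averaging it over a partition with weights $F\{R\}$, and letting the partition depend on the data, we arrive at the *quadratic variation*
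$$V_n=\sup_{\mathcal P}\sum_{R\in\mathcal P}U_n\{R\}^2. \tag{1.1}$$
The supremum may be taken over partitions or over packings. By right continuity, rational corners suffice.

Define
$$\omega_d=\binom{2d-2}{d-1}\frac1{2^{d-1}(d-1)!},\qquad b_n=2\ell+(6d-3)\log\ell+\log(\omega_d^2/\pi). \tag{1.2}$$
Our main result (Theorem 3.1) is that $V_n-b_n\to_p0$ when $F$ is uniform. In the plane, for instance,
$$V_n=2\log\log n+9\log\log\log n-\log\pi+o_p(1).$$
For every absolutely continuous $F$ we still have $V_n/\ell\to_p2$ (Theorem 3.2), but this can fail for singular $F$. If $c^*(d)$ is the least number such that $V_n\le(c^*(d)+o_p(1))\ell$ for every $F$, then Theorems 3.3 and 3.4 give
$$c^*(2)=4,\qquad 2d\le c^*(d)\le6d+4d\log(2d). \tag{1.3}$$
Section 2 contains the local estimates, and the theorems are proved in Section 3.

On the line, Qian (1998), continuing work of Dudley, showed that $V_n$ has exact order $\ell$ in probability. The constant 2 appears in Taylor (1972) for Brownian motion and in Lewko & Lewko (2015) for partial sums. From these papers we borrow the sorting of increments according to size. For the largest single standardized increment of Gaussian noise over rectangles we refer to Kabluchko (2011), and for tilings by randomly available dyadic rectangles to Angel et al. (2014). We know of no published result on (1.1) for $d\ge2$.

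The new feature for $d\ge2$ is that rectangles can cross. About $L^d$ shapes are available at each point, which accounts for the constant $2d$ in the local law of the iterated logarithm of Orey & Pruitt (1973). Roughly speaking, disjointness confines the usable shapes to a tube of length $L$ and diameter $\ell$ in the space of logarithmic side lengths. The cross-section of the best tube solves an isodiametric problem and has volume $\omega_d\ell^{d-1}$. The rest of this section makes this restriction precise.

A *cell* of *shape* $a\in\{0,1,\ldots\}^d$ is a product of dyadic intervals of lengths $2^{-a_1},\ldots,2^{-a_d}$. Its *level* is $\sum a_j$. Given a rectangle $R$ with side lengths $h_j$, choose $a$ with $2\le2^{a_j}h_j<4$. The cell $Q$ of shape $a$ that contains the midpoint of $R$ is the *core* of $R$, and its level is also called the level of $R$. We have $Q\subset R\subset Q^*$, where $Q^*$ is concentric with $Q$ and has sides five times as long.

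Put $\|x\|=\sum_jx_j^+$. This function is subadditive, and it is a norm on the hyperplane $\sum x_j=0$. We measure volume in that hyperplane through the first $d-1$ coordinates. The unit ball is the difference body of the standard simplex, so its volume is $\binom{2d-2}{d-1}/(d-1)!$ (Rogers & Shephard (1957)). Thus a ball of diameter 1 has volume $\omega_d$.

**LEMMA 1.1.** *A set of shapes of a common level, with mutual distances at most $K$, has at most $\kappa=\omega_d(K+d)^{d-1}$ elements.*

PROOF. Attach to each shape a unit cube in the first $d-1$ coordinates. The union $A$ has diameter at most $K+d$, so $A-A$ lies in the ball of radius $K+d$. By the Brunn–Minkowski inequality, the volume of $A-A$ is at least $2^{d-1}$ times that of $A$. Q.E.D.

The next lemma uses the algorithm of Kleitman & Winston (1982).

**LEMMA 1.2.** *Let $\mathcal V$ be a set of cells of level $t$ whose union has volume at most $u>0$. Let $\varepsilon\in(0,1)$, $K>0$ and $r=(1+\varepsilon)\kappa u2^t$. Every packing $\mathcal E\subset\mathcal V$ is contained in a set $\mathcal S\cup\mathcal U(\mathcal S)\subset\mathcal V$, where $\mathcal U(\mathcal S)$ is determined by $\mathcal S$ and*
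$$\#\mathcal S\le1+\frac{rd\log(t+1)}{\varepsilon2^K},\qquad \#\mathcal U(\mathcal S)\le r .$$

PROOF. Call two distinct cells neighbors if they intersect. Let $\mathcal U\subset\mathcal V$ have more than $r$ elements, and let $f(x)$ count the members of $\mathcal U$ containing $x$. These members have distinct shapes. By Lemma 1.1 and Turán's theorem, at least $f(x)^2/\kappa-f(x)$ ordered pairs of them have shapes at distance greater than $K$. The intersection of such a pair has volume $2^{-t-\|a-a'\|}\le2^{-t-K}$. Since $\int f=2^{-t}\#\mathcal U$ and $\int f^2\ge(\int f)^2/u$, the number of ordered pairs of neighbors in $\mathcal U$ is at least
$$2^{t+K}\int(f^2/\kappa-f)\ge\beta(\#\mathcal U)^2,\qquad\beta=\varepsilon2^K/r .$$
Hence some member of $\mathcal U$ has at least $\beta\,\#\mathcal U$ neighbors in $\mathcal U$.

Order $\mathcal V$, and start from $\mathcal U=\mathcal V$, $\mathcal S=\emptyset$. While $\#\mathcal U>r$, take the first member of $\mathcal U$ with the largest number of neighbors in $\mathcal U$, and delete it from $\mathcal U$. If it belongs to $\mathcal E$, add it to $\mathcal S$ and delete its neighbors too.

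At the end $\mathcal E\subset\mathcal S\cup\mathcal U$. Running the procedure with $\mathcal S$ in place of $\mathcal E$ produces the same $\mathcal U$. Each addition to $\mathcal S$ multiplies $\#\mathcal U$ by at most $e^{-\beta}$. Since $\#\mathcal V\le(t+1)^du2^t\le(t+1)^dr$, the bound for $\#\mathcal S$ follows. Q.E.D.

Let $N_n$ be a Poisson process with mean measure $nF$, and put $Z_n=n^{-1/2}(N_n-nF)$. A *marking* assigns to each rectangle $R$ with rational corners an event "$R$ is marked", which depends only on $N_n\{S\}$ for a specified rectangle $S\subset R$.

**THEOREM 1.1: basic inequality.** *Let $\mathcal V,t,u,\varepsilon$ be as in Lemma 1.2. Suppose that each $Q\in\mathcal V$ is the core of some marked rectangle with probability at most $p$. Let $H$ be the largest number of disjoint marked rectangles with cores in $\mathcal V$. There is a $p_0=p_0(d,\varepsilon)>0$ such that, if*
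$$p\le p_0,\qquad\log(t+1)\le p^{-\varepsilon/4},\qquad u2^t\ge p^{-3},$$
*then*
$$P\Big(H>(1+\varepsilon)^{d+3}\,\omega_d\,u2^tp\,\big(\log_2(1/p)\big)^{d-1}\Big)\le\exp(-u2^tp^2). \tag{1.4}$$

PROOF. By monotone convergence we may assume that only finitely many rectangles can be marked. All marks are then functions of finitely many independent counts. We use the following form of the inequality of Reimer (2000), given by Arratia, Garibaldi & Hales (2018): under a product measure, the probability that $j$ events are witnessed by pairwise disjoint sets of coordinates is at most the product of their probabilities. Thus $j$ given cells are the cores of disjoint marked rectangles with probability at most $p^j$.

Apply Lemma 1.2 with $K=(1+\varepsilon)\log_2(1/p)$. Fix $\mathcal U\subset\mathcal V$ with $\#\mathcal U\le r$, and define $H_{\mathcal U}$ like $H$. Counting ordered $j$-tuples as in Janson (1990), with $j=\lfloor\varepsilon rp/2\rfloor$, we get for small $p$
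$$P(H_{\mathcal U}\ge(1+\varepsilon)rp)\le\Big(\frac{rp}{(1+\varepsilon)rp-j}\Big)^j\le\exp(-\varepsilon^2rp/8).$$

For small $p$ we also have $\#\mathcal S\le q=rp^{1+\varepsilon/2}$. The logarithm of the number of such sets $\mathcal S$ is at most
$$q\log\big(e(t+1)^dr/q\big)\le q\big(1+dp^{-\varepsilon/4}+2\log(1/p)\big)\le\varepsilon^2rp/16 .$$
The cores of disjoint rectangles are disjoint. Hence $H\le q+(1+\varepsilon)rp\le(1+\varepsilon)^2rp$, except with probability at most $\exp(-\varepsilon^2rp/16)$. Since $1\le\kappa\le(1+\varepsilon)^d\omega_d(\log_2(1/p))^{d-1}$ for small $p$, this proves (1.4). Q.E.D.

**REMARK 1.1: fixed sample size.** Given $N_n\{I^d\}=n$, the process $N_n$ has the law of $n\hat F_n$. So (1.4) also holds for marks computed from the sample, with an extra factor $3n^{1/2}$ on the right. The hypothesis on $p$ still refers to $N_n$.

## 2. LOCAL BEHAVIOR OF THE SQUARED INCREMENTS

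Let $\phi(x)=x\log x-x+1$ and $\psi(x)=2\phi(1+x)/x^2$. The function $\psi$ decreases, $x\psi(x)$ increases to infinity, and $\phi(x)\ge3(x-1)^2/(2x+4)$. By Ruymgaart & Wellner (1984, Theorem 1.1 and Remark 3.1), for $Y=U_n$, any rectangle $R$ and $\lambda>0$,
$$P\Big(\sup_{S\subset R}|Y\{S\}|\ge\lambda\Big)\le C\exp\Big(-\frac{c\lambda^2}{F\{R\}}\,\psi\Big(\frac{\lambda}{n^{1/2}F\{R\}}\Big)\Big). \tag{2.1}$$
Their proof passes through $Z_n$ and gives the same bound for $Y=Z_n$. In particular,
$$E\sup_{S\subset R}Y\{S\}^4\le CF\{R\}^2\qquad\text{if } nF\{R\}\ge1. \tag{2.2}$$
For Gaussian white noise $W$ with Lebesgue intensity, (2.2) holds for all $R$, with $|R|$ in place of $F\{R\}$ (Orey & Pruitt (1973, Lemma 1.2)).

*In Lemmas 2.1 and 2.2, $F$ is uniform.* For a cell $Q$ of level $t$, and $Y=U_n$ or $Z_n$, put
$$\tau=n2^{-t},\qquad M_Q=\sup_{R\subset Q^*}nY\{R\}^2/(\tau\vee1).$$

**LEMMA 2.1.** *For $x\ge25^d$ we have $E(M_Q;M_Q>x)\le C(\tau\wedge1)^2\exp(-cx^{1/2})$.*

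PROOF. It suffices to bound $P(M_Q>x)$ in the same way. For $\tau\ge1$ use (2.1). For $\tau<1$, the event requires at least $k=\lceil x^{1/2}\rceil$ points in $Q^*$, which has probability at most $(5^d\tau)^k/k!$. Q.E.D.

Map $Q$ affinely onto $I^d$, coordinate by coordinate. The rectangles with core $Q$ are then described by a midpoint $x$ and side lengths $h$, with $(x,h)\in\Theta=(0,1]^d\times[2,4)^d$. A *type* is a product $\mathcal I\subset\Theta$ of non-degenerate intervals, and $\mathcal I(Q)$ denotes the corresponding class of rectangles. Define
$$d\nu=\frac{dx\,dh}{\prod h_j^2},\qquad g(v)=\pi^{-1/2}(v/2)^{2d-1/2}e^{-v/2}.$$
Direct calculation gives, for fixed $y$,
$$\int_\Theta\prod h_j\,d\nu=(\log2)^d,\qquad g(b_n+y)\sim\frac{e^{-y/2}}{\omega_dL\ell^{d-1}}. \tag{2.3}$$
According to Kabluchko (2011, Proposition 1), white noise on $\mathbb R^d$ satisfies
$$P\Big(\sup_{R\in\mathcal I(Q)}W\{R\}/|R|^{1/2}>v^{1/2}\Big)\sim\tfrac12\nu(\mathcal I)g(v),\qquad v\to\infty. \tag{2.4}$$
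By scaling, the left side does not depend on $Q$.

We need two approximations. First, let a grid cut each side of a rectangle $D$ into at least $M$ equal parts, and let $R'$ arise from $R\subset D$ by rounding the corners up to the grid. Rounding preserves disjointness. Moreover, $1_R-1_{R'}$ is a signed sum of at most $2d$ indicators of rectangles, each lying in one slab of the grid. Summing (2.2) over the slabs gives
$$E\sup_{R\subset D}|Y\{R\}-Y\{R'\}|^4\le C|D|^2/M \tag{2.5}$$
for $Y=W$, and also for $Y=Z_n$ if the slabs have volume at least $1/n$.

Second, a Poisson $(\mu)$ variable $N$ can be coupled with a standard normal $\zeta$ so that
$$E(N-\mu-\mu^{1/2}\zeta)^2\le C, \tag{2.6}$$
uniformly in $\mu$; see Rio (2009).

**LEMMA 2.2.** *Fix a type $\mathcal I$. Uniformly in the cells $Q$ of level $t\in(G,T-G]$ and in $\ell\le v\le\ell^3$,*
$$P\big(Z_n\{R\}^2>v|R|\text{ for some }R\in\mathcal I(Q)\big)\le(1+o(1))\nu(\mathcal I)g(v)+o(L^{-2}).$$

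PROOF. Extend $N_n$ homogeneously to $\mathbb R^d$. Cut each side of $Q^*$ into $M=\lceil\tau^{1/(4d)}\rceil$ equal parts, and couple $Z_n$ with $W$ by applying (2.6) independently to the $M^d$ pieces. By (2.5),
$$E\sup_{R\subset Q^*}|Z_n\{R\}-W\{R\}|\le C\big(M^dn^{-1/2}+|Q|^{1/2}M^{-1/4}\big)\le C|Q|^{1/2}\tau^{-1/(16d)}.$$
As $\tau\ge2^G$, this supremum exceeds $|Q|^{1/2}/L$ with probability $o(L^{-2})$. Now apply (2.4) to $W$ and $-W$, with $v^{1/2}$ replaced by $v^{1/2}-1/L$. Q.E.D.

We return to arbitrary $F$. For a sample size $m$, a rectangle $D$ and numbers $\delta,A>0$, put
$$\Delta_m(D)=\sup_{S\subset D}\big(U_m\{S\}^2-\delta\ell\,\hat F_m\{S\}-A\ell F\{S\}\big)^+ .$$
Here $\ell$ still means $\log\log n$. Since the marginals are continuous, the supremum is unchanged if $S$ runs through all *boxes* in $D$, that is, products of intervals of any kind.

**LEMMA 2.3.** *For each $\delta\in(0,1)$ there is an $A\ge1$ such that, for $n\ge n_0(d,\delta)$ and all $F$, $m$ and $D$,*
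$$E\Delta_m(D)\le L^{-d-2}F\{D\}.$$

PROOF. Suppose first that $mF\{D\}\le1$, and let $N=m\hat F_m\{D\}$. Then $U_m\{S\}^2\le N\hat F_m\{S\}+F\{S\}$, so
$$E\Delta_m(D)\le m^{-1}E(N^2;N>\delta\ell)\le F\{D\}\sum_{j>\delta\ell}j^2/j!.$$
The last sum is eventually smaller than any power of $L^{-1}$.

Otherwise cut $D$ in each direction into $\Lambda=\lceil L^{d+3}\rceil$ slabs of equal mass, and put $\delta_1=\delta/(6d+3)$. Apply (2.1) to each of the at most $C\Lambda^{2d}$ rectangles $R$ with corners on this grid, taking
$$\lambda=\delta_1\ell m^{-1/2}+A_1(\ell F\{R\})^{1/2}.$$
If the argument of $\psi$ is at most $x_0$, the exponent is at most $-cA_1^2\psi(x_0)\ell$. If not, it is at most $-c\delta_1x_0\psi(x_0)\ell$. Choose first $x_0$ and then $A_1$ large. The total exceptional probability is then at most $L^{-2d-6}$.

Each rectangle $S\subset D$ is the disjoint union of a grid rectangle and at most $2d$ rectangles lying in slabs. Off the exceptional event, therefore,
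$$|U_m\{S\}|\le\tfrac13\delta\ell m^{-1/2}+A_1(\ell F\{S\})^{1/2}+2dA_1(\ell F\{D\}/\Lambda)^{1/2}.$$
If the first term is the largest, multiplication by $|U_m\{S\}|\le m^{1/2}(\hat F_m\{S\}+F\{S\})$ gives $U_m\{S\}^2\le\delta\ell(\hat F_m\{S\}+F\{S\})$. In the other two cases we simply square. With $A=9A_1^2+1$ this shows that
$$\Delta_m(D)\le36d^2A_1^2\ell F\{D\}/\Lambda .$$
By (2.2) and the Cauchy–Schwarz inequality, the exceptional event adds at most $CL^{-d-3}F\{D\}$ to the expectation. Q.E.D.

## 3. APPLICATIONS TO THE QUADRATIC VARIATION

In this section, terms $o_p(1)$ never depend on the partition.

### A. The uniform distribution

**THEOREM 3.1: expansion to constant order.** *If $F$ is uniform on $I^d$, then*
$$V_n-2\log\log n-(6d-3)\log\log\log n\to_p\log(\omega_d^2/\pi).$$

The upper bound rests on two lemmas. For a partition $\mathcal P$ with rational corners, let $\mathcal P'$ consist of the members that have level in $(G,T-G]$ and satisfy $U_n\{R\}^2\le\ell^3|R|$.

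**LEMMA 3.1.** *We have*
$$\sum_{R\in\mathcal P\setminus\mathcal P'}(U_n\{R\}^2-\ell|R|)\le L^{-1}V_n^{1/2}+o_p(1).$$

PROOF. Put $x_t=\ell^3$ for $G<t\le T+G$, and $x_t=\ell/2$ otherwise. Call a rectangle of level $t$ with core $Q$ *wild* if $M_Q>x_t$. The members of $\mathcal P$ have distinct cores. By Lemma 2.1, the sum of $U_n\{R\}^2$ over the wild members is therefore dominated by a single random variable with expectation at most
$$C\sum_t(t+1)^d(n2^{-t}\wedge1)\exp(-cx_t^{1/2})\to0 .$$
Among the members of $\mathcal P\setminus\mathcal P'$ of level at most $T-G$, only wild ones contribute positive terms.

Call the members of level above $T-G$ *small*. Mark $R$ if its count $N$ and $\mu=n|R|$ satisfy
$$(N-\mu)^2>\tfrac12\ell(N+\mu).$$
This forces $N+\mu\ge\tau\vee1$, and hence $M_Q>\ell/2$. In particular, marked rectangles of level above $T+G$ are wild.

For $T-G<t\le T+G$, Lemma 2.1 allows us to apply Theorem 1.1 and Remark 1.1 with $u=1$, $\varepsilon=\frac12$ and $p=(\tau\wedge1)\exp(-\ell^{1/3})$. With probability tending to 1, every partition has at most $C2^tpG^{d-1}$ marked members at each of these levels. Those that are not wild have $U_n\{R\}^2\le\ell^3(\tau\vee1)/n$. Together they contribute at most $CG^d\ell^3\exp(-\ell^{1/3})\to0$. Consequently
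$$\sum_{\rm small}U_n\{R\}^2\le\tfrac12\ell\sum_{\rm small}(|R|+\hat F_n\{R\})+o_p(1)=\ell\sum_{\rm small}|R|+\frac{\ell}{2n^{1/2}}\sum_{\rm small}U_n\{R\}+o_p(1).$$
The increments over a partition add up to zero, and at most $2^{T-G}$ members are not small. So the last sum is at most $(2^{T-G}V_n)^{1/2}$. Q.E.D.

**LEMMA 3.2.** *Fix $y\in\mathbb R$ and $0\le\alpha<\beta\le1$. Let $u(\alpha)$ be the volume not covered by the members of $\mathcal P$ of level at most $\alpha T$. Summing over the members of $\mathcal P'$ with level in $(\alpha T,\beta T]$, we have*
$$\sum\big(U_n\{R\}^2-(b_n+y)|R|\big)^+\le2(\beta-\alpha)e^{-y/2}u(\alpha)+o_p(1).$$

PROOF. Fix $\varepsilon\in(0,1)$. By (2.3) we can divide $\Theta$ into finitely many types $\mathcal I_i$ with
$$\sum_i\sigma_i\nu(\mathcal I_i)\le(1+\varepsilon)(\log2)^d,\qquad\sigma_i=\sup_{\mathcal I_i}\prod h_j .$$
Let $z$ run through $y,y+\varepsilon,y+2\varepsilon,\ldots$, subject to $b_n+z\le\ell^3$. For each $(i,z)$, mark the rectangles of type $\mathcal I_i$ whose squared increment exceeds $(b_n+z)|R|$. By Lemma 2.2, Theorem 1.1 applies at all levels in $(G,T-G]$, for $u\ge\varepsilon$, with
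$$p_{iz}=(1+\varepsilon)\nu(\mathcal I_i)g(b_n+z)+L^{-2}.$$

For $t\le\alpha T+G$, let $\mathcal V$ consist of all cells of level $t$. For $t>\alpha T+G$, let it consist of those that miss every member of $\mathcal P$ of level at most $\alpha T$. There are at most $2^{t-G}$ such members, and $\mathcal V$ depends only on their outward roundings to the grid $2^{-t}\mathbb Z^d$. So as $\mathcal P$ varies, $\mathcal V$ takes at most $\exp(Ct2^{t-G})$ values.

Take $u=\varepsilon\vee|\bigcup\mathcal V|$. For given $(t,i,z)$, the bound for $H$ in (1.4) holds for all these $\mathcal V$, except with probability at most
$$3n^{1/2}\exp(Ct2^{t-G}-\varepsilon2^tL^{-4})\le3n^{1/2}\exp(-2^{G/2}).$$
Hence it holds for all $(t,i,z,\mathcal V)$ with probability tending to 1.

For $R\in\mathcal P'$, the summand in the lemma is at most $\varepsilon|R|$ times the number of $z$ for which $R$ is marked. A rectangle of level $t$ and type $\mathcal I_i$ has volume at most $\sigma_i2^{-t}$. Thus level $t$ contributes at most $ue_n$, where
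$$e_n=(1+\varepsilon)^{d+3}\omega_d\sum_{i,z}\varepsilon\sigma_ip_{iz}\big(\log_2(1/p_{iz})\big)^{d-1}.$$
We have $\log(1/p_{iz})\le2\ell$, and $\log(1/p_{iz})\sim\ell$ for fixed $z$. Also $g(b_n+z)\le g(b_n+y)e^{-(z-y)/4}$, while the terms $L^{-2}$ contribute $o(1)$ to $Te_n$. By (2.3) and dominated convergence,
$$\limsup Te_n\le(1+\varepsilon)^{d+5}\,\frac{\varepsilon e^{-y/2}}{1-e^{-\varepsilon/2}}.$$
At all but $G$ of the levels concerned, $u\le u(\alpha)+\varepsilon$. Sum over the levels and let $\varepsilon\downarrow0$. Q.E.D.

PROOF OF THEOREM 3.1: *upper bound.* Fix an integer $J\ge2$. For $0\le j<J$ put
$$w_j=J+J^{1/2}-j,\qquad y_j=2\log(w_j/J),\qquad u_j=u(j/J).$$
Set $\theta(R)=b_n+y_j$ if the level of $R$ lies in $(jT/J,(j+1)T/J]$. For levels above $T$ use $j=J-1$. Summation by parts gives
$$\sum_{R\in\mathcal P}\theta(R)|R|=b_n+y_0-\sum_{j=1}^{J-1}(y_{j-1}-y_j)u_j .$$
Since $\theta(R)\ge\ell$ for large $n$, Lemmas 3.1 and 3.2 yield
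$$\sum_{R\in\mathcal P}\big(U_n\{R\}^2-\theta(R)|R|\big)\le\sum_{j=0}^{J-1}\frac{2u_j}{w_j}+L^{-1}V_n^{1/2}+o_p(1).$$
Now $y_{j-1}-y_j\ge2/w_j-1/w_j^2$ and $\sum_{j\ge1}w_j^{-2}\le J^{-1/2}$. Adding the last two displays and taking the supremum over $\mathcal P$, we obtain
$$V_n\le b_n+5J^{-1/2}+L^{-1}V_n^{1/2}+o_p(1).$$
This shows first that $V_n=O_p(\ell)$ and then, $J$ being arbitrary, that $V_n\le b_n+o_p(1)$. Q.E.D.

For the lower bound we use the bridge $B\{R\}=W\{R\}-|R|W\{I^d\}$. A *$k$-packing* is a possibly empty packing with corners in $2^{-k}\mathbb Z^d$. Define
$$\Gamma_m(v)=E\max_{m\text{-packings}}\sum_R\big(B\{R\}^2-v|R|\big),\qquad\Phi(v)=\frac1{\omega_d(v/2)^{d-1}g(v)}.$$

**LEMMA 3.3.** *If $v\to\infty$ and $m=\lceil v^2\rceil$, then $\Gamma_m(v)\ge(2-o(1))\,md\log2/\Phi(v)$.*

PROOF. Fix a small $\varepsilon>0$ and put $K=(1-\varepsilon)v/(2\log2)$. Let $\mathcal A$ be the set of shapes $a$ whose level $t$ lies in $[\varepsilon md,(1-\varepsilon)md]$ and for which $\|a-(t/d,\ldots,t/d)\|\le K/2$. Then
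$$\#\mathcal A\sim(1-2\varepsilon)md\,\omega_dK^{d-1}, \tag{3.1}$$
and $\varepsilon m/2\le a_j\le(1-\varepsilon/2)m$ for large $v$. If $a,a'\in\mathcal A$ and the level of $a'$ does not exceed that of $a$, subadditivity gives $\|a'-a\|\le K$.

Choose finitely many disjoint compact types with
$$\sum_i\sigma_i\nu(\mathcal I_i)\ge(1-\varepsilon)(\log2)^d,\qquad\sigma_i=\min_{\mathcal I_i}\prod h_j .$$
A *label* is a triple $(Q,i,\pm)$, where $Q$ has shape in $\mathcal A$ and $Q^*\subset I^d$. The last condition excludes a fraction $o(1)$ of the cells of each shape. The value of the label is
$$\xi=\max_{R\in\mathcal I_i(Q)}\pm W\{R\}/|R|^{1/2}.$$
A *rival* of the label is any other label whose cell $Q'$ has level at most that of $Q$ and satisfies $Q'^*\cap Q^*\ne\emptyset$. We *keep* a label if its value exceeds $v^{1/2}$ and the value of no rival does. The maximizing rectangles of the kept labels are disjoint.

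Consider a label and a rival, with values $\xi,\xi'$ and shapes $a,a'$, and put $s=\sum|a_j-a_j'|$. The correlations between the two Gaussian families are at most $\rho=\min(\rho_0,C2^{-s/2})$, where $\rho_0\in(0,1)$ depends only on the types. The second bound follows by comparing side lengths. For the first, note that for bounded $s$ there are only finitely many configurations up to scaling and translation. In each of them either the signs differ or the two compact classes of rectangles are disjoint.

Since $E\xi,E\xi'\le C$, Gaussian concentration (Adler & Taylor (2007, Theorem 2.1.1)) gives
$$P(\xi+\xi'>2v^{1/2})\le\exp\big(-v/(1+\rho)+Cv^{1/2}\big). \tag{3.2}$$
Choose $s_0$ so that $1/(1+\rho)\ge1-\varepsilon/4$ for $s>s_0$. There are boundedly many rivals with $s\le s_0$. There are $O(2^{\|a'-a\|})$ rivals of any shape $a'$, and hence $O(m^d2^K)=O(m^de^{(1-\varepsilon)v/2})$ rivals in all. So the sum of (3.2) over the rivals is $o(g(v))$, uniformly in the label.

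By (2.4), for each fixed $y\ge0$,
$$P(\text{the label is kept},\ \xi^2>v+y)\ge\tfrac12\nu(\mathcal I_i)g(v)\big(e^{-y/2}-o(1)\big).$$
Integrate over $y$, using Fatou's lemma, and sum over the labels. The rectangles of the kept labels satisfy
$$E\sum\big(W\{R\}^2-v|R|\big)\ge(2-o(1))(1-\varepsilon)(\log2)^dg(v)\,\#\mathcal A. \tag{3.3}$$

Finally, round the corners up to $2^{-m}\mathbb Z^d$ and replace $W$ by $B$. For each $Q$ we have, by (2.2), (2.5) and $|Q|\le2^{-\varepsilon m}$,
$$E\sup_{R\subset Q^*}\big|B\{R'\}^2-v|R'|-W\{R\}^2+v|R|\big|\le Cv|Q|2^{-\varepsilon m/8}.$$
The total loss is at most $Cvm^d2^{-\varepsilon m/8}=o(g(v))$. Insert (3.1) in (3.3) and let $\varepsilon\downarrow0$. Q.E.D.

PROOF OF THEOREM 3.1: *lower bound.* For an additive set function $Y$, let $V_{(k)}(Y)$ be the maximum of $\sum Y\{R\}^2$ over $k$-packings. Its square root is a seminorm. A grid rectangle is a disjoint union of at most $(2k)^d$ cells, so the Rademacher–Menshov argument gives
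$$V_{(k)}(Y)\le(2k)^d\sum_QY\{Q\}^2, \tag{3.4}$$
the sum being over the cells with all $a_j\le k$. In particular $EV_{(k)}(B)^2\le Ck^{4d}$. Put $v_k=EV_{(k)}(B)$.

For each dyadic cube $D$ of side $2^{-m}$, let
$$B_D\{R\}=B\{R\}-|R|B\{D\}/|D|,\qquad R\subset D .$$
These are rescaled copies of $B$, independent of each other and of the family $(B\{D\})_D$. Let $\mathcal P_D$ be the first optimal $(k+m)$-packing for $B_D$ in a fixed enumeration. It does not change when $B_D$ changes sign. We have
$$\sum_{\mathcal P_D}B\{R\}^2\ge\sum_{\mathcal P_D}B_D\{R\}^2+2B\{D\}\eta_D,\qquad\eta_D=\sum_{\mathcal P_D}\frac{|R|}{|D|}B_D\{R\}. \tag{3.5}$$
The first sum on the right has the law of $|D|V_{(k)}(B)$. The variable $\eta_D$ is symmetric, and $E\eta_D^2\le|D|v_k$.

We use (3.5) twice. First take an optimal packing in the definition of $\Gamma_m(v_k)$, and add $\mathcal P_D$ for every cube $D$ that it leaves uncovered. Conditioning on $(B\{D\})_D$ gives
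$$v_{k+m}\ge v_k+\Gamma_m(v_k). \tag{3.6}$$
Next, sum (3.5) over all $D$. The right side then has mean $v_k$ and variance at most $Ck^{4d}2^{-md}$. Consequently
$$V_{(k)}(B)\ge v_{k-\lceil\sqrt k\rceil}-o_p(1),\qquad k\to\infty. \tag{3.7}$$

Since $\Gamma_1$ is positive and non-increasing, (3.6) shows that $v_k\uparrow\infty$. Moreover $\Phi'(v)\sim\Phi(v)/2$. By (3.6) and Lemma 3.3, with $m=\lceil v_k^2\rceil$,
$$\Phi(v_{k+m})\ge\Phi(v_k)+(1-o(1))md\log2 .$$
Iteration gives
$$\liminf_{k\to\infty}\Phi(v_k)/(kd\log2)\ge1. \tag{3.8}$$
Indeed, an incomplete last step either has length at most $k^{1/2}$ or forces $v_k\ge ck^{1/4}$, and in the latter case the required bound is trivial.

Now let $k$ be the largest integer with $2^{kd}\le nL^{-2d-1}$, so that $kd\log2\sim L$. By (2.3), $\Phi(b_n+y)\sim Le^{y/2}$. Hence (3.7) and (3.8) give $V_{(k)}(B)\ge b_n-o_p(1)$.

Let $N_n$ consist of $X_1,\ldots,X_N$, where $N$ is an independent Poisson $(n)$ variable. Couple $Z_n$ with $W$ by applying (2.6) independently to the cubes of side $2^{-k}$. The second moment of $Z_n\{Q\}-|Q|Z_n\{I^d\}-U_n\{Q\}$ is at most $|Q|E|N-n|/n$. So the cells in (3.4) satisfy
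$$E(U_n\{Q\}-B\{Q\})^2\le C|Q|\big(2^{kd}/n+n^{-1/2}\big),$$
and $EV_{(k)}(U_n-B)\le C/L$. Thus $V_n^{1/2}\ge V_{(k)}(B)^{1/2}-O_p(L^{-1/2})$, which gives $V_n\ge b_n-o_p(1)$. Q.E.D.

### B. Absolutely continuous distributions

Fix $\gamma>0$. Call a set $S$ *deviant* if
$$U_n\{S\}^2>2\gamma\ell\,(2F\{S\}+\hat F_n\{S\})/3 .$$
For arbitrary $F$ and fixed disjoint sets $S_1,\ldots,S_k$ we have
$$P(S_1,\ldots,S_k\text{ are all deviant})\le(2L^{-\gamma})^k. \tag{3.9}$$
To see this, let a deviant set have count $N$ with mean $\mu>0$. The lower bound for $\phi$ gives $\mu\phi(N/\mu)>\gamma\ell$. Hence $\lambda N-\mu(e^\lambda-1)\ge\gamma\ell$ for one of the at most two roots $\lambda$ of $\mu\phi(e^\lambda)=\gamma\ell$. Now (3.9) follows from
$$E\exp\Big(\sum\lambda_iN_i\Big)\le\exp\Big(\sum\mu_i(e^{\lambda_i}-1)\Big).$$
The same argument applies to Poisson counts.

The *hull* of a rectangle is the smallest cell containing it. A rectangle contains the midpoint of its hull, so disjoint rectangles have distinct hulls. Let $\mathcal D$ be the set of cells with all sides at least $n^{-3}$. It contains the hulls of all rectangles of mass above $1/n$. Since $\sum_{\mathcal D}F\{D\}\le CL^d$, Lemma 2.3 gives
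$$E\sum_{D\in\mathcal D}\Delta_m(D)\le CL^{-2}. \tag{3.10}$$

**LEMMA 3.4.** *Let $F$ be arbitrary, and allow it to depend on $n$. Suppose that there are random variables $\rho_n\to_p0$ with the following property. In every packing with rational corners whose members have mass above $1/n$, one can choose non-deviant, possibly empty boxes $R^-\subset R$ with $\sum F\{R\setminus R^-\}\le\rho_n$. Then $V_n\le(2\gamma+o_p(1))\ell$.*

PROOF. Fix $\delta$, and take $A$ from Lemma 2.3. The members of a partition with mass above $1/n$ satisfy $\sum U_n\{R^-\}^2\le2\gamma\ell$. Each $R\setminus R^-$ is a disjoint union of at most $2d$ boxes in the hull of $R$. By (3.10),
$$\sum U_n\{R\setminus R^-\}^2\le2d(\delta+A\rho_n)\ell+o_p(1).$$

Now let $F\{R\}\le1/n$. If $R$ contains at most $A/\delta$ observations, then $U_n\{R\}^2\le(A/\delta)\hat F_n\{R\}+F\{R\}$. Otherwise $U_n\{R\}^2\le2\delta\ell\hat F_n\{R\}+\Delta_n(D)$, where $D$ is the hull of $R$. With probability tending to 1, no two observations are within $n^{-3}$ of each other in any coordinate, and then $D\in\mathcal D$. So these members contribute at most $2\delta\ell+O_p(1)$. Apply Minkowski's inequality and let $\delta\downarrow0$. Q.E.D.

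**THEOREM 3.2: the smallest leading constant.** *For every $F$ with Uniform (0,1) marginals, $V_n\ge(2-o_p(1))\log\log n$. If $F$ is also absolutely continuous, then $V_n/\log\log n\to_p2$.*

PROOF. The proof of the lower bound in Theorem 3.1 is valid for $d=1$, with $\omega_1=1$. Applied to the first coordinates of the observations, it gives the first assertion.

For the second, take $\gamma=1+2\varepsilon$ with $\varepsilon\in(0,1)$. For $R$ with core $Q$, cut each side of $Q^*$ into $\lceil\ell\rceil$ equal parts, and let $R^-$ be the largest grid rectangle in $R$. Then $|R\setminus R^-|\le C|R|/\ell$. Mark $R$ if $R^-$ is deviant. For a given core there are at most $C\ell^{2d}$ choices of $R^-$. By (3.9), a cell is therefore the core of a marked rectangle with probability at most $p=L^{-1-\varepsilon}$, for large $n$.

Consider a packing as in Lemma 3.4. Its marked members of level at most $G$ have total volume $O_p(G^dp)$, by summation over all cores. By Theorem 1.1 and Remark 1.1, its marked members with level in $(G,T+G]$ have total volume at most $CLp\ell^{d-1}$, with probability tending to 1. Since the packing has at most $n$ members, those of level above $T+G$ have total volume at most $C2^{-G}$.

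Reset $R^-=\emptyset$ for these three groups. The union of the sets $R\setminus R^-$ then has Lebesgue measure $o_p(1)$. By absolute continuity it has $F$-mass $o_p(1)$ as well. Apply Lemma 3.4 and let $\varepsilon\downarrow0$. Q.E.D.

### C. Arbitrary distributions

Without a density, volume says nothing about mass. We replace the grids by auxiliary samples, and Theorem 1.1 by a count.

**LEMMA 3.5.** *Let $m\le n^2$ points be given, with no ties in any coordinate, and let $1\le k\le m$. Call a closed box admissible if it is the bounding box of some of the points and contains at most $\ell^3$ of them. The number of families of $k$ disjoint admissible boxes is at most*
$$\big(C\ell^6(m/k)^2\big)^k\ \text{ if }d=2,\qquad\big(C(m/k)^{2d}L^{d+2d\log(2d)}\big)^k\ \text{ for any }d .$$

PROOF. Let $d=2$. There are at most $(em/k)^{2k}$ choices for the set of lowest points and the set of highest points of the boxes. A point in both sets is a box by itself. The other points are matched by disjoint segments. This can be done in at most $C^k$ ways, because $j$ points in the plane support at most $C^j$ crossing-free straight-line graphs (Ajtai et al. (1982)). Given its lowest and highest point, a box is determined by how many of its points lie to the left and to the right of the lowest one. This proves the first bound.

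For the second, replace the coordinates by their ranks. Define the *center* $z$ of a box by letting $z_j$ be the integer in its $j$-th side that is divisible by the highest power of 2, say $2^e$. Every point $x$ of the box has $|x_j-z_j|<2^e$. So, given $x_j$, there are at most $CL$ possibilities for $z_j$.

Each box is the bounding box of at most $2d$ points $x^1,x^2,\ldots$. For $i\ge2$, let $E_i$ be the set of coordinates in which $x^i$ lies outside the range of its predecessors. If the points are ordered at random, $\#E_i$ has mean $2d/i$. Hence some order has $\sum\#E_i\le2d\log(2d)$, and we fix such an order for each box.

Now record:

- for each $i\le2d$, the set of all $i$-th points;
- for each first point, the center of its box;
- for each later point $x^i$, the set $E_i$ and the numbers $z_j$, $j\in E_i$.

The number of possible records obeys the asserted bound. It remains to show that the record determines the family. Suppose that the center and the first $i-1$ points of each box are known. Their bounding boxes are disjoint. Given an $i$-th point, replace its coordinates in $E_i$ by the recorded $z_j$. The resulting point lies in the bounding box of its own center and predecessors, which identifies the box it belongs to. Q.E.D.

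**THEOREM 3.3: distribution-free upper bound.** *Put $c_2=4$, and $c_d=6d+4d\log(2d)$ for $d\ge3$. For every $\varepsilon>0$,*
$$\sup_FP\big(V_n>(c_d+\varepsilon)\log\log n\big)\to0,$$
*the supremum being over all $F$ with Uniform (0,1) marginals.*

PROOF. It suffices to verify the hypothesis of Lemma 3.4 with $\gamma=\frac12c_d(1+3\varepsilon)$, for each small $\varepsilon$.

For each $s=2^{-i}$, $0\le i\le T$, draw from $F$ an independent auxiliary sample of size $m=\lceil\ell^2/s\rceil$. A rectangle has *scale* $s$ if $s/2<F\{R\}\le s$. If such a rectangle contains between 1 and $\ell^3$ points of the corresponding sample, let $R^-$ be their bounding box. Otherwise let $R^-=\emptyset$.

Write $\Delta$ for the quantity $\Delta_m(D)$ of this sample, where $D$ is the hull of $R$ and $\delta=\frac12$. A box $S\subset R$ without auxiliary points has $mF\{S\}^2\le A\ell F\{S\}+\Delta$, and so $F\{S\}\le(A\ell+1)/m+\Delta$. If instead $R$ contains more than $\ell^3$ auxiliary points, then $\hat F_m\{R\}\ge2F\{R\}$ and $U_m\{R\}^2\ge\ell^3\hat F_m\{R\}/4$. For large $n$ this implies $F\{R\}\le\Delta$. In all cases,
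$$F\{R\setminus R^-\}\le CF\{R\}/\ell+2d\Delta .$$
Summing (3.10) over the scales, we find that $\sum F\{R\setminus R^-\}=o_p(1)$.

Now condition on the auxiliary samples. At scale $s$ put $k=\lceil L^{-1-\varepsilon}/s\rceil$, so that $m/k\le2\ell^2L^{1+\varepsilon}$. By Lemma 3.5 and (3.9), the probability that there are $k$ disjoint admissible boxes, all deviant, is at most
$$L^{c_d(1+2\varepsilon)k/2}(2L^{-\gamma})^k\le L^{-\varepsilon k}$$
for large $n$. The sum of these bounds over the scales is $O(\ell L^{-\varepsilon})$.

Thus, with probability tending to 1, in every packing the members with deviant $R^-$ have total mass at most $(T+1)L^{-1-\varepsilon}$. Resetting $R^-=\emptyset$ for these members completes the verification. Q.E.D.

The last theorem repeats, at every scale, a pattern of segments of negative slope. One such segment is the counterexample in Ruymgaart & Wellner (1984, Section 3.A). Patterns of $d$ segments are familiar from constructions of point sets with many maximal empty boxes; see Dumitrescu & Jiang (2013).

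**THEOREM 3.4: a singular distribution.** *There is an $F$ with Uniform (0,1) marginals for which $V_n\ge(2d-o_p(1))\log\log n$. For $d=2$ it satisfies $V_n/\log\log n\to_p4$.*

PROOF. Let $e_1,\ldots,e_d$ be the unit vectors, with indices taken modulo $d$. Form $d$ groups of $m$ points, group $i$ consisting of points $xe_i-(1-x)e_{i+1}$ with $0<x<1$. If one point is chosen from each group, with parameters $x_1,\ldots,x_d$, then the box $\prod_i[-(1-x_{i-1}),x_i]$ contains these points and no others.

Perturb the points slightly to remove ties, and pass to ranks. This gives a pattern of $dm$ subcubes of $I^d$, of side $1/(dm)$, with two properties. Their projections partition each axis. Also, the bounding rectangle of any choice of one subcube from each group misses all the other subcubes.

Start from $I^d$. At stage $j$, replace each cube by a scaled copy of this pattern with $m=m_j=\lceil j/\log(j+1)\rceil$. Give each cube of stage $j$ the mass $\pi_j=\prod_{i\le j}(dm_i)^{-1}$. This defines a d.f. $F$ with uniform marginals.

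Let $J=\lfloor L/\ell^2\rfloor$, and begin with all cubes of stage $J$. For $j=J+1,\ldots,2J$, treat each remaining cube of stage $j-1$ as follows. Choose from each group a subcube with the largest count, and put the bounding rectangle of these $d$ subcubes in the packing. The subcubes not chosen remain. The rectangles so obtained are disjoint, and their total mass is
$$1-\prod_{J<j\le2J}(1-1/m_j)\to1 .$$

Fix $\varepsilon\in(0,1)$. In this range of $j$ we have $m_j=L^{1-o(1)}$ and $n\pi_j=n^{1-o(1)}$. By the Berry–Esseen theorem, a cube $D$ of stage $j$ satisfies
$$U_n\{D\}\ge\big(2(1-\varepsilon)\ell\pi_j\big)^{1/2} \tag{3.11}$$
with probability $L^{-1+\varepsilon+o(1)}$.

Call a cube of stage $j-1$ *poor* if one of its groups has no member satisfying (3.11). Multinomial counts obey $P(\bigcap\{N_i\le k_i\})\le\prod P(N_i\le k_i)$ (Mallows (1968)). So, for large $n$, a cube is poor with probability at most $d\exp(-L^{\varepsilon/2})$. The poor cubes of all $J$ stages therefore have total mass $o_p(1)$. The rectangle chosen in any other cube satisfies
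$$U_n\{R\}^2\ge2d^2(1-\varepsilon)\ell\pi_j=2d(1-\varepsilon)\ell F\{R\}.$$
Summation proves the first assertion. The second then follows from Theorem 3.3. Q.E.D.

**REMARK 3.1: other marginals.** Under the coordinatewise quantile transformation, inverse images of disjoint rectangles are disjoint rectangles. Hence Theorem 3.3 holds for all distributions on $\mathbb R^d$, atoms included. Theorem 3.1 holds whenever the components are independent with continuous d.f.'s.

**REMARK 3.2: what remains open.** For $d\ge3$ the bounds in (1.3) differ by a factor of order $\log d$, and we have not determined whether $c^*(d)=2d$. All limits above are in probability; almost sure versions are not claimed.

## REFERENCES

[1] Adler, R.J. & Taylor, J.E.: *Random Fields and Geometry.* Springer, New York (2007).

[2] Ajtai, M., Chvátal, V., Newborn, M.M. & Szemerédi, E.: Crossing-free subgraphs. *Ann. Discrete Math. 12*, 9–12 (1982).

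[3] Angel, O., Holroyd, A.E., Kozma, G., Wästlund, J. & Winkler, P.: The phase transition for dyadic tilings. *Trans. Amer. Math. Soc. 366*, 1029–1046 (2014).

[4] Arratia, R., Garibaldi, S. & Hales, A.W.: The van den Berg–Kesten–Reimer operator and inequality for infinite spaces. *Bernoulli 24*, 433–448 (2018).

[5] Dumitrescu, A. & Jiang, M.: On the largest empty axis-parallel box amidst n points. *Algorithmica 66*, 225–248 (2013).

[6] Janson, S.: Poisson approximation for large deviations. *Random Structures Algorithms 1*, 221–229 (1990).

[7] Kabluchko, Z.: Extremes of the standardized Gaussian noise. *Stochastic Process. Appl. 121*, 515–533 (2011). Numbering as in arXiv:1007.0312.

[8] Kleitman, D.J. & Winston, K.J.: On the number of graphs without 4-cycles. *Discrete Math. 41*, 167–172 (1982).

[9] Lewko, A. & Lewko, M.: An exact asymptotic for the square variation of partial sum processes. *Ann. Inst. H. Poincaré Probab. Statist. 51*, 1597–1619 (2015).

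[10] Mallows, C.L.: An inequality involving multinomial probabilities. *Biometrika 55*, 422–424 (1968).

[11] Orey, S. & Pruitt, W.E.: Sample functions of the N-parameter Wiener process. *Ann. Probability 1*, 138–163 (1973).

[12] Qian, J.: The p-variation of partial sum processes and the empirical process. *Ann. Probability 26*, 1370–1383 (1998).

[13] Reimer, D.: Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput. 9*, 27–32 (2000).

[14] Rio, E.: Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist. 45*, 802–817 (2009).

[15] Rogers, C.A. & Shephard, G.C.: The difference body of a convex body. *Arch. Math. 8*, 220–233 (1957).

[16] Ruymgaart, F.H. & Wellner, J.A.: Some properties of weighted multivariate empirical processes. *Statistics & Decisions 2*, 199–223 (1984).

[17] Taylor, S.J.: Exact asymptotic estimates of Brownian path variation. *Duke Math. J. 39*, 219–241 (1972).
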